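\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=90pt]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\ball}{\mathcal{B}}

\title{A short proof of the relation between the robust strong H-infinity norm of a stable time-delay system and a distance to instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linear systems with discrete delays and real-valued, structured, norm-bounded uncertainties, all of whose realisations are internally exponentially stable. Appeltans and Michiels showed that the robust strong H-infinity norm of such a system is the reciprocal of the distance to instability of an associated singular delay eigenvalue problem. Their proof treats three mechanisms of instability separately, and builds on earlier formulas for the strong H-infinity norm and the strong spectral abscissa. We prove the theorem directly from the definitions, without this classification and without these formulas. One inequality is a small-gain estimate, and the other follows from Harnack's inequality. The argument extends to delays ranging over a compact set and, for positive delays, to strongly stable delay-differential algebraic equations of index at most one.
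\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the uncertain linear time-delay system
\begin{equation}
\label{eq:system}
\left\{
\begin{aligned}
\dot x(t)&=\tilde A_0(\delta)x(t)+\sum_{k=1}^K\tilde A_k(\delta)x(t-\tau_k)+\tilde B_0(\delta)w(t)+\sum_{k=1}^K\tilde B_k(\delta)w(t-\tau_k),\\
z(t)&=\tilde C_0(\delta)x(t)+\sum_{k=1}^K\tilde C_k(\delta)x(t-\tau_k)+\tilde D_0(\delta)w(t)+\sum_{k=1}^K\tilde D_k(\delta)w(t-\tau_k),
\end{aligned}
\right.
\end{equation}
with state $x\in\mathbb R^n$, input $w\in\mathbb R^m$, output $z\in\mathbb R^p$ and nominal delays $\vec\tau\in[0,\infty)^K$. The uncertainty $\delta=(\delta_1,\dots,\delta_L)$ is a tuple of real matrices taken from the compact convex set
\[
\hat\delta=\{\delta:\|\delta_l\|_F\le\bar\delta_l,\ l=1,\dots,L\},
\]
and the real coefficient matrices are affine functions of $\delta$. This covers the structured uncertainties of \cite{AM}.

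Since the delays will be perturbed, we write $\vec h$ for a general delay vector. Put
\[
A(s;\delta,\vec h)=\tilde A_0(\delta)+\sum_{k=1}^K\tilde A_k(\delta)e^{-sh_k}
\]
and define $B$, $C$ and $D$ in the same way. With arguments suppressed, the transfer function is
\[
T(s;\delta,\vec h)=CRB+D,\qquad R=(sI-A)^{-1}.
\]
All realisations are taken to be internally exponentially stable.

\begin{assumption}
\label{asm}
The matrix $sI-A(s;\delta,\vec\tau)$ is invertible whenever $\Re(s)\ge0$ and $\delta\in\hat\delta$.
\end{assumption}

The $\Hinf$-norm of a stable realisation is the supremum of $\|T\|$ on the imaginary axis, where $\|\cdot\|$ is the spectral norm. Arbitrarily small delay changes can make it jump, which led Gumussoy and Michiels \cite{GM} to the \emph{strong $\Hinf$-norm}. With $\ball_\gamma=\{\vec h\in[0,\infty)^K:\|\vec h-\vec\tau\|<\gamma\}$, this is the number
\begin{equation}
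\label{eq:N}
N(\delta)=\lim_{\gamma\to0+}N_\gamma(\delta),\qquad
N_\gamma(\delta)=\sup\big\{\|T(\jmath\omega;\delta,\vec h)\|:\omega\in\mathbb R,\ \vec h\in\ball_\gamma\big\}.
\end{equation}
Its worst case is the \emph{robust strong $\Hinf$-norm},
\[
|||T(\cdot;\cdot,\vec\tau)|||^{\hat\delta}_{\Hinf}=\max_{\delta\in\hat\delta}N(\delta).
\]

For systems without delays, the $\Hinf$-norm is the reciprocal of a complex stability radius \cite{HP,BV}. Appeltans and Michiels \cite[Theorem~1]{AM} proved the corresponding statement for the robust strong $\Hinf$-norm and based an algorithm on it. Their proof splits the distance to instability into three distances, for loss of well-posedness, for the crossing of a chain of roots and for the crossing of a finite root. Six lemmas and two propositions then match these with the gain at high and at finite frequencies. Two substantial earlier results are needed as well. The first is the formula for the strong $\Hinf$-norm in \cite[Proposition~4.3 and Theorem~4.5]{GM}, which rests on Kronecker's density theorem for rationally independent delays. The second is the formula for the strong spectral abscissa, together with its continuity, from \cite[Proposition~3]{Mi}.

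The proof below needs neither the splitting nor these two results. We build a perturbation $\Delta$ from a maximising sequence in \eqref{eq:N}, so that $\det(I-\Delta T)$ tends to zero along that sequence. If the perturbed problem were strongly stable, this determinant would have no zeros in a half-plane containing the imaginary axis, and by well-posedness it would stay away from zero far to the right. Harnack's inequality carries that lower bound back to the imaginary axis, with a constant independent of the frequency and of the delays. This is a contradiction.

The individual tools are classical. The Schur complement, the small-gain estimate and the rank-one perturbation belong to the theory of stability radii \cite{HP}, and the first and last are also used in \cite{AM}. Applying Harnack's inequality to $-\log|f|$ is a standard device of function theory. The resulting Lemma~\ref{lem:harnack} is a relative of the fact that a non-zero analytic almost periodic function can be small only near its zeros \cite[Chapter~VI]{Le}; lower bounds of that kind give resolvent estimates at fixed delays, see for instance \cite{Bo}. The freedom to adjust phases at high frequency, which we need only when a nominal delay vanishes, is familiar from the theory of strong stability \cite{HV}. Our contribution is the observation that a lower bound which is uniform in the delays settles the theorem in one step.

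The paper is organised as follows. Section~\ref{sec:sdep} defines the eigenvalue problem and its distance to instability. Section~\ref{sec:relation} contains the complete proof. Section~\ref{sec:gen} treats uncertain delays and delay-differential algebraic equations, and Section~\ref{sec:concl} concludes.

\section{Singular delay eigenvalue problems}
\label{sec:sdep}

The definitions in this section are those of \cite{AM}. Closing the loop in \eqref{eq:system} by $w=\Delta z$, with $\Delta\in\mathbb C^{m\times p}$, gives the characteristic matrix
\begin{equation}
\label{eq:M}
M(s;\delta,\Delta,\vec h)=
\begin{bmatrix}
sI_n-A&-B&0\\
0&I_m&-\Delta\\
-C&-D&I_p
\end{bmatrix}
=Qs-P_0-\sum_{k=1}^KP_ke^{-sh_k},
\end{equation}
where $Q=\diag(I_n,0,0)$ and the matrices $P_k$ depend only on $\delta$ and $\Delta$.

\subsection{Spectral properties}

Fix $\delta$ and $\Delta$. The pencil $Qs-P_0$ is \emph{regular} if its determinant is not the zero polynomial. Constant invertible row and column transformations then bring it to the Weierstrass form
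\begin{equation}
\label{eq:weier}
\diag(sI_\mu-J,\ sZ-I)
\end{equation}
with $Z$ nilpotent \cite{Ga}. It has \emph{index at most one} if $Z$ is zero or absent. The \emph{strong spectral abscissa} of \eqref{eq:M} at $\vec\tau$ is
\[
\alpha_s=\lim_{\gamma\to0+}\sup\big\{\Re(s):\det M(s;\delta,\Delta,\vec h)=0\text{ for some }\vec h\in\ball_\gamma\big\}.
\]

\begin{definition}
We call $M(\cdot;\delta,\Delta,\vec\tau)$ \emph{well-posed} if $Qs-P_0$ is regular with index at most one, and \emph{strongly stable} if in addition $\alpha_s<0$.
\end{definition}

Thus $\alpha_s<0$ says precisely that, for some $\gamma>0$, $\det M$ has no zeros in
\[
\Omega_\gamma=\big\{(s,\vec h):\Re(s)>-\gamma,\ \vec h\in\ball_\gamma\big\}.
\]

\subsection{Robust structured complex distance to instability}

This distance is the size of the smallest $\Delta$ that destroys strong stability for some admissible uncertainty:
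\begin{equation}
\label{eq:dist}
\dist_{INS}(\hat\delta)=\inf\big\{\|\Delta\|:M(\cdot;\delta,\Delta,\vec\tau)\text{ is not strongly stable for some }\delta\in\hat\delta\big\}.
\end{equation}
We use the conventions $\inf\emptyset=+\infty$ and $1/\infty=0$. It will follow from the proof that a finite infimum is attained.

\section{Relation between the robust strong $\Hinf$-norm and the distance to instability}
\label{sec:relation}

Assumption~\ref{asm} holds throughout this section. After three lemmas in Section~\ref{subsec:prelim}, we prove the two inequalities for a fixed realisation in Sections~\ref{subsec:small} and~\ref{subsec:peak}. Section~\ref{subsec:main} takes the worst case over $\delta$.

\subsection{Preliminary results}
\label{subsec:prelim}

We use two textbook facts from complex analysis, see for example \cite{Ra}.

\begin{property}[Maximum principle for a half-plane]
\label{pr:max}
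If $g$ is bounded and holomorphic on a neighbourhood of $\{\Re(s)\ge0\}$, then $|g(s)|\le\sup_{\omega\in\mathbb R}|g(\jmath\omega)|$ for $\Re(s)\ge0$.
\end{property}

\begin{property}[Harnack's inequality]
\label{pr:harnack}
For a compact subset $S$ of a connected open set $G\subset\mathbb C$ there is a constant $\kappa\ge1$ such that $\max_S\phi\le\kappa\min_S\phi$ for every non-negative harmonic function $\phi$ on $G$.
\end{property}

The first lemma collects routine bounds. In particular it shows that the system remains stable for nearby delays and that $N(\delta)$ is finite.

\begin{lemma}
\label{lem:bounds}
There are $\gamma_0,c>0$ such that $R$ and $T$ are defined and bounded on $\Omega_{\gamma_0}\times\hat\delta$, and on this set
\begin{equation}
\label{eq:lip}
\|T(s;\delta,\vec h)-T(s';\delta',\vec h)\|\le c\,\big(|s-s'|+\|\delta-\delta'\|_F\big).
\end{equation}
Moreover, for each $\eta>0$,
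\begin{equation}
\label{eq:limit}
T(s;\delta,\vec h)\to\tilde D_0(\delta)\quad\text{as }\Re(s)\to+\infty,
\end{equation}
uniformly in $\Im(s)$ and in all $\vec h\in\ball_{\gamma_0}$ with $\min_kh_k\ge\eta$.
\end{lemma}

\begin{proof}
On $\Omega_1\times\hat\delta$ the matrices $A,B,C,D$ and their first derivatives in $s$ and $\delta$ are bounded; say $\|A\|\le a$. For $|s|\ge a+1$ the Neumann series gives $\|R\|\le1/(|s|-a)$. By Assumption~\ref{asm} and continuity, $R$ is also defined and bounded on a neighbourhood of the compact set given by $|s|\le a+1$, $\Re(s)\ge0$, $\vec h=\vec\tau$, $\delta\in\hat\delta$. Hence $R$ and $T$ are bounded on $\Omega_{\gamma_0}\times\hat\delta$ for some $\gamma_0\in(0,1]$.

Since $\partial R=-R\,\partial(sI-A)\,R$, the first derivatives of $T$ in $s$ and $\delta$ are bounded there too. These variables range over a convex set, so \eqref{eq:lip} follows. Finally, \eqref{eq:limit} holds because $R\to0$ and $|e^{-sh_k}|\le e^{-\eta\Re(s)}$ for $\Re(s)\ge0$.
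\end{proof}

The second lemma restates strong stability in terms of $T$.

\begin{lemma}
\label{lem:criterion}
The matrix $M(\cdot;\delta,\Delta,\vec\tau)$ is strongly stable if and only if $\det(I-\Delta\tilde D_0(\delta))\ne0$ and $\det(I-\Delta T(s;\delta,\vec h))$ has no zeros in $\Omega_\gamma$ for some $\gamma\in(0,\gamma_0]$.
\end{lemma}

\begin{proof}
Wherever $sI-A$ is invertible, taking its Schur complement in \eqref{eq:M} gives
\[
\det M=\det(sI-A)\det\begin{bmatrix}I&-\Delta\\-T&I\end{bmatrix}=\det(sI-A)\det(I-\Delta T).
\]
By Lemma~\ref{lem:bounds}, the second condition is therefore equivalent to $\alpha_s<0$.

In \eqref{eq:weier} the determinant has degree $\mu$, while $\rank Q=\mu+\rank Z$. So $M$ is well-posed exactly when $\det(Qs-P_0)$ has degree $\rank Q=n$. The factorisation above, with the delayed terms deleted, shows that $s^{-n}\det(Qs-P_0)\to\det(I-\Delta\tilde D_0(\delta))$ as $s\to\infty$. Hence the first condition is equivalent to well-posedness.
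\end{proof}

The third lemma is the key step.

\begin{lemma}
\label{lem:harnack}
Let $\gamma>0$ and let $\mathcal F$ be a uniformly bounded family of holomorphic functions without zeros on $\{\Re(s)>-\gamma\}$. Suppose that there is a constant $f_\infty\ne0$ such that $f(s)\to f_\infty$ as $\Re(s)\to+\infty$, uniformly in $\Im(s)$ and $f\in\mathcal F$. Then
\[
\inf\big\{|f(s)|:f\in\mathcal F,\ \Re(s)\ge-\gamma/2\big\}>0.
\]
\end{lemma}

\begin{proof}
Scale the family so that $|f|\le1$. Each $\phi=-\log|f|$ is then non-negative and harmonic. There are $\rho,b>0$, independent of $f$, such that $\phi\le b$ for $\Re(s)\ge\rho$. Apply Property~\ref{pr:harnack}, with $G=\{\Re(s)>-\gamma\}$ and $S=[-\gamma/2,\rho]$, to the translates $\phi(\cdot+\jmath\omega)$. This gives
\[
\phi(\varsigma+\jmath\omega)\le\kappa\,\phi(\rho+\jmath\omega)\le\kappa b\qquad(\varsigma\in S,\ \omega\in\mathbb R).
\]
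Hence $|f(s)|\ge e^{-\kappa b}$ for $\Re(s)\ge-\gamma/2$.
\end{proof}

\subsection{Link between a small loop gain and strong stability}
\label{subsec:small}

\begin{proposition}
\label{prop:small}
If $\delta\in\hat\delta$ and $\|\Delta\|N(\delta)<1$, then $M(\cdot;\delta,\Delta,\vec\tau)$ is strongly stable.
\end{proposition}

\begin{proof}
Choose $\gamma\in(0,\gamma_0]$ with $\|\Delta\|(N_\gamma(\delta)+c\gamma)<1$. Property~\ref{pr:max}, applied to $u^HTv$ for unit vectors $u$ and $v$, gives $\|T\|\le N_\gamma(\delta)$ for $\Re(s)\ge0$ and $\vec h\in\ball_\gamma$. By \eqref{eq:lip},
\[
\|T\|\le N_\gamma(\delta)+c\gamma\quad\text{on }\Omega_\gamma.
\]
The same bound holds for $\tilde D_0(\delta)$, by \eqref{eq:limit} for any $\vec h\in\ball_\gamma$ with positive entries. Thus $\|\Delta T\|<1$ on $\Omega_\gamma$ and $\|\Delta\tilde D_0(\delta)\|<1$, and Lemma~\ref{lem:criterion} applies.
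\end{proof}

\subsection{Link between the peak gain and the loss of strong stability}
\label{subsec:peak}

\begin{proposition}
\label{prop:peak}
If $\delta\in\hat\delta$ and $N(\delta)>0$, then there is a rank-one $\Delta$ with $\|\Delta\|=1/N(\delta)$ for which $M(\cdot;\delta,\Delta,\vec\tau)$ is not strongly stable.
\end{proposition}

\begin{proof}
By \eqref{eq:N} there are $\omega_i\in\mathbb R$ and delay vectors $\vec h^{(i)}\to\vec\tau$ with $\|T(\jmath\omega_i;\delta,\vec h^{(i)})\|\to N(\delta)$. After passing to a subsequence, these matrices converge to some $T^\star$ of norm $N(\delta)$. Take unit vectors $u,v$ with $T^\star v=N(\delta)u$, and put
\[
\Delta=vu^H/N(\delta),\qquad f(s;\vec h)=\det\big(I-\Delta T(s;\delta,\vec h)\big).
\]
Since $\Delta T^\star v=v$, we have
\begin{equation}
\label{eq:tozero}
f(\jmath\omega_i;\vec h^{(i)})\to\det(I-\Delta T^\star)=0.
\end{equation}
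Suppose that $M(\cdot;\delta,\Delta,\vec\tau)$ is strongly stable. By Lemma~\ref{lem:criterion}, $f$ has no zeros in some $\Omega_\gamma$ with $\gamma\le\gamma_0$, and $f_\infty=\det(I-\Delta\tilde D_0(\delta))\ne0$.

If the limit of $\vec h^{(i)}$ has positive entries, then for large $i$ these vectors lie in $\ball_\gamma$ and their entries exceed a fixed $\eta>0$. By Lemma~\ref{lem:bounds}, the corresponding functions $f(\cdot;\vec h^{(i)})$ satisfy the hypotheses of Lemma~\ref{lem:harnack}. They are therefore uniformly bounded away from zero on the imaginary axis, which contradicts \eqref{eq:tozero}.

If $\vec\tau$ has a zero entry, we move the limit. Note that $|\omega_i|\to\infty$, because a finite accumulation point $\omega$ would give $f(\jmath\omega;\vec\tau)=0$. Adding integer multiples of $2\pi/|\omega_i|$ to the entries of $\vec h^{(i)}$ does not change $f(\jmath\omega_i;\vec h^{(i)})$. As these steps tend to zero, we can make $\vec h^{(i)}$ converge to any chosen point of $\ball_\gamma$ with positive entries while keeping \eqref{eq:tozero}. The preceding paragraph then gives the contradiction.
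\end{proof}

\subsection{Main theoretical result}
\label{subsec:main}

We can now prove Theorem~1 of \cite{AM}.

\begin{theorem}
\label{thm:main}
Let $\vec\tau\in[0,\infty)^K$ and let system \eqref{eq:system} satisfy Assumption~\ref{asm}. Then
\[
|||T(\cdot;\cdot,\vec\tau)|||^{\hat\delta}_{\Hinf}=\frac1{\dist_{INS}(\hat\delta)}.
\]
If the distance is finite, it is attained by a perturbation of rank one.
\end{theorem}

\begin{proof}
By \eqref{eq:lip}, the functions $N_\gamma$ with $\gamma\le\gamma_0$ are Lipschitz on $\hat\delta$ with constant $c$. So is their limit $N$, which therefore attains its maximum $N^\star$ at some $\delta^\star\in\hat\delta$. By Proposition~\ref{prop:small}, $M(\cdot;\delta,\Delta,\vec\tau)$ is strongly stable for all $\delta\in\hat\delta$ whenever $\|\Delta\|N^\star<1$. If $N^\star=0$, this gives $\dist_{INS}(\hat\delta)=+\infty$. Otherwise it gives $\dist_{INS}(\hat\delta)\ge1/N^\star$, and Proposition~\ref{prop:peak} at $\delta^\star$ supplies a rank-one perturbation that attains this bound.
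\end{proof}

Two scalar systems without uncertainty show why the proof needs both well-posedness and perturbed delays.

\begin{example}
The system $\dot x=-x+w$, $z=-x+w$ has $T(s)=s/(s+1)$ and $N=1$. The construction gives $\Delta=1$ and $f(s)=1/(s+1)$. This function has no zeros, yet $f(\jmath\omega)\to0$ as $\omega\to\infty$. The hypothesis of Lemma~\ref{lem:harnack} that fails is $f_\infty\ne0$, and accordingly \eqref{eq:M} is not well-posed.
\end{example}

\begin{example}
Let $\dot x=-x$ and $z(t)=w(t)+w(t-\tau_1)-w(t-\tau_2)$ with $\vec\tau=(1,2)$. At $\omega_i=2\pi i$ and $\vec h^{(i)}=(1,2+\frac1{2i})$, $i=1,2,\dots$, the transfer function equals $3$. Hence $N=3$ and we may take $\Delta=1/3$. Now \eqref{eq:M} is well-posed, and at the nominal delays all zeros of $3f=2-e^{-s}+e^{-2s}$ have real part $-\frac12\log2$. Strong stability fails because of the roots $\jmath\omega_i$ at the perturbed delays $\vec h^{(i)}$.
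\end{example}

\section{Generalisations}
\label{sec:gen}

Two extensions are outlined in \cite[Section~5]{AM}. We derive them from the argument above, the second one for positive delays.

\subsection{Bounded uncertainties on the delays}

Let $\vec\tau$ range over a compact set $\hat\tau\subset[0,\infty)^K$, with Assumption~\ref{asm} valid at each of its points. Take the worst case over $\hat\delta\times\hat\tau$ both in the norm and in \eqref{eq:dist}. Then Theorem~\ref{thm:main} remains true.

Indeed, Propositions~\ref{prop:small} and~\ref{prop:peak} apply to each pair $(\delta,\vec\tau)$, so we only need $N(\delta,\vec\tau)$ to attain its maximum. Let $\gamma_0$ and $c$ belong to $\vec\tau$. For $\|\vec\tau\,'-\vec\tau\|<\gamma\le\gamma_0$, \eqref{eq:N} and \eqref{eq:lip} give
\[
N(\delta',\vec\tau\,')\le N_\gamma(\delta',\vec\tau)\le N_\gamma(\delta,\vec\tau)+c\|\delta-\delta'\|_F.
\]
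So $N$ is upper semicontinuous on the compact set $\hat\delta\times\hat\tau$, as required.

\subsection{Delay-differential algebraic equations}

Replace $\dot x$ in \eqref{eq:system} by $E\dot x$, with $E$ a fixed real matrix of rank $r$, and replace $sI-A$ by $sE-A$ in $R$ and $M$. Assume that all $\tau_k$ are positive and that $sE-A$ is well-posed and has negative strong spectral abscissa for every $\delta\in\hat\delta$. Then Theorem~\ref{thm:main} again holds.

Only Lemmas~\ref{lem:bounds} and~\ref{lem:criterion} need attention. After constant row and column transformations, $E=\diag(I_r,0)$. By the degree criterion in the proof of Lemma~\ref{lem:criterion}, well-posedness of $sE-A$ means that the lower right block $A_0^{22}$ of $\tilde A_0(\delta)$ is invertible. Put
\[
W=\diag\big((s+2)^{-1}I_r,\ I_{n-r}\big),\qquad F=W(sE-A).
\]
On $\Omega_1\times\hat\delta$ the matrix $F$ is bounded and uniformly Lipschitz in $\delta$. Fix $\delta$, and take $0<\gamma<\min\{1,\tau_1,\dots,\tau_K\}$ such that $\det F$ has no zeros in $\Omega_\gamma$. Uniformly in $\Im(s)$ and $\vec h\in\ball_\gamma$,
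\[
F\to\begin{bmatrix}I_r&0\\-A_0^{21}&-A_0^{22}\end{bmatrix}\quad\text{as }\Re(s)\to+\infty,
\]
and this limit is invertible. Lemma~\ref{lem:harnack} for $\det F$, together with Cramer's rule, shows that $F^{-1}$ is bounded on $\Omega_{\gamma/2}$. By the Neumann series it is uniformly bounded there for all uncertainties near $\delta$ as well. A finite cover of $\hat\delta$ now shows that $R=F^{-1}W$ is bounded on some $\Omega_{\gamma_0}\times\hat\delta$. Moreover, $R$ tends uniformly to $R_\infty=\diag(0,-(A_0^{22})^{-1})$ as $\Re(s)\to+\infty$.

The rest of Lemma~\ref{lem:bounds} follows as before, with $\tilde D_0$ replaced by $D_\infty=\tilde D_0+\tilde C_0R_\infty\tilde B_0$. Lemma~\ref{lem:criterion} holds with the same replacement, because now $\rank Q=r$ and
\[
s^{-r}\det(Qs-P_0)\to\det(-A_0^{22})\det(I-\Delta D_\infty).
\]
With $D_\infty$ in place of $\tilde D_0$, the proofs of both propositions and of the theorem are unchanged.

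\section{Conclusion}
\label{sec:concl}

We gave a direct proof of the theorem of Appeltans and Michiels for uncertain time-delay systems whose realisations are all internally exponentially stable. Apart from linear algebra and compactness, it uses only the maximum principle and Harnack's inequality. The three separate distances of \cite{AM} and the formulas of \cite{GM,Mi} remain useful for computation, and they tell how stability is lost. The relation between the norm and the distance to instability does not depend on them.

\end{document}
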